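# How much adjustability lowers the cost of a robust linear program with uncertain right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** The adjustable robust counterpart of an uncertain linear program is intractable in general, so it is useful to know beforehand how much it would save over a static or affine solution. We approximate this saving in relative terms for models with continuous variables, fixed recourse and uncertain right-hand sides. No sign conditions are imposed on the data. With two stages, $m$ constraints and an ellipsoidal uncertainty set, one linear program with $m$ scenarios determines the saving within a factor of two, and $m^{O(1/\varepsilon^2)}$ scenarios give a factor of $1+\varepsilon$. Each estimate comes with an exactly feasible policy that realizes the corresponding share of the saving. We characterize the norm balls for which the $m$-scenario estimate has a constant factor. For ellipsoids, the approximation scheme extends to any fixed number of stages. For arbitrarily many stages, quasi-polynomially many scenarios suffice for the saving over a static solution, provided that the perturbations have polynomially bounded integer coefficients. Hardness results show that comparable guarantees are unlikely for boxes or uncertain first-stage coefficients.

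**Keywords** Robust Counterpart · Adjustable Robust Counterpart · Adjustability Gap · Ellipsoidal Uncertainty Sets · Approximation Schemes

## 1 Introduction

The robust counterpart (RC) of an uncertain linear program fixes every decision before the data are known. Ben-Tal et al (2004) introduced the adjustable robust counterpart (ARC), in which some decisions are functions of the data, and its tractable restriction to affine functions (AARC). For a minimization problem the optimal values satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$. Computing $Z_{ARC}$ is NP-hard.

Haddad-Sisakht and Ryan (2018) asked whether a modeler who has solved the RC can tell if adjustability is worth pursuing. For box uncertainty they gave a sufficient condition for $Z_{AARC}<Z_{RC}$, based on two binding constraints with different worst cases. They left ellipsoids for future research. A full answer should detect every gap, including one that affine rules miss, and should report its size. Approximating $Z_{ARC}$ does not accomplish this, because even a small error in $Z_{ARC}$ can exceed the entire gap.

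The aim of this paper is to approximate the gap itself. We assume continuous variables, fixed recourse, right-hand side uncertainty and a feasible static or affine solution of cost $\hat Z$. The gap $G=\hat Z-Z_{ARC}$ can thus be either $Z_{RC}-Z_{ARC}$ or $Z_{AARC}-Z_{ARC}$. The results are as follows.

1. For two stages and an ellipsoid, the linear program over the worst-case scenarios of the $m$ constraints determines $G$ within a factor of 2. With $m^k$ scenarios the factor is $1+1/\sqrt{2k-1}$ (Proposition 1).
2. For two stages and a norm ball, the $m$-scenario estimate has a constant factor if and only if the ball satisfies a symmetry condition on pairs of constraints. The same condition yields an approximation scheme. It holds for all $\ell_p$ balls with $1<p<\infty$, uniformly in the dimension (Proposition 2).
3. For an ellipsoid and any number of stages, $m$ scenarios decide whether $G>0$. A factor of $1+\varepsilon$ needs polynomially many scenarios when $\varepsilon$ and the number of stages are fixed. For arbitrarily many stages the number is quasi-polynomial in the model size and in the inverse separation of the worst-case scenarios (Proposition 3).
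4. Deciding whether $Z_{RC}=Z_{ARC}$ is NP-hard for boxes, and for ellipsoids if first-stage coefficients are uncertain. With unboundedly many stages, no constant factor is achievable in pseudo-polynomial time unless FPT = W[1] (Proposition 4).

An estimate with factor $\Gamma$ also produces a policy that satisfies every constraint for every realization and saves at least $G/\Gamma$.

Section 2 contains the formulations and a basic lemma. Section 3 reviews related results and then states and proves the propositions. Section 4 applies them to two models from the literature, and Section 5 concludes.

## 2 Preliminaries

Let $\chi\subset\mathbb R^L$ be the unit ball of a norm, with dual norm $\|g\|_*=\max_{\xi\in\chi}g^T\xi$. The symbol $\|\cdot\|$ denotes the Euclidean norm. Consider

$$Z_{ARC}=\inf_{x,\,y(\cdot)}\left\{c^Tx:\ Ax+Dy(\xi)\le b+B\xi,\quad\forall\xi\in\chi\right\}.\tag{1}$$

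The $m$ rows include any sign restrictions and an epigraph row for the cost of $y$. The coordinates of $\xi$ are revealed in $T$ consecutive blocks, and each component of $y$ may depend on a prescribed number of initial blocks. The model has *two stages* if $T=1$. The RC and AARC restrict $y$ to be constant and affine, respectively.

A full-dimensional ellipsoid is the image of the Euclidean ball under an invertible lower triangular affine map. Such a map preserves the order of information, so ellipsoids reduce to the Euclidean ball.

Fix a feasible *reference policy* $(\hat x,\hat y(\cdot))$ with $\hat y$ constant or affine, and let $\hat Z=c^T\hat x$. Its slack in row $i$ is affine and nonnegative on $\chi$. It can therefore be written as

$$\bar b_i+\omega_if_i(\xi),\qquad f_i(\xi)=1-g_i^T\xi,\qquad \bar b_i,\omega_i\ge0,\quad\|g_i\|_*=1.\tag{2}$$

A row with $\omega_i=0$ is given the vector $g_j$ of a row with $\omega_j>0$, or one fixed vector if there is no such row.

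For $w\in\mathbb R^L$, let $u(w)$ be a maximizer of $w^T\xi$ over $\chi$. Then $u_i=u(g_i)$ is a *worst-case scenario* of row $i$. For the Euclidean ball, $u_i=g_i$. Define

$$S_k=\left\{u\!\left(\frac{g_{i_1}+\dots+g_{i_k}}{k}\right):\ 1\le i_1,\dots,i_k\le m\right\}.$$

Thus $S_1=\{u_1,\dots,u_m\}\subseteq S_k$ and $|S_k|\le m^k$.

For a finite set $S\subset\chi$, let $Z_S$ be the value of (1) with $\chi$ replaced by $S$. This is a linear program with one copy $y(s)$ for each $s\in S$. Copies of a component must agree whenever the scenarios agree on the blocks that it observes. Put

$$G=\hat Z-Z_{ARC},\qquad G_S=\hat Z-Z_S .$$

The scenario program is a relaxation, so $0\le G\le G_S\le\infty$. We measure effort by the number of scenarios and do not discuss the rounding of their coordinates, which can be irrational.

**Definition 1** Let $\Gamma\ge1$. A finite set $S\subset\chi$ is a **$\Gamma$-cover** if each $\xi\in\chi$ can be assigned a random scenario $s\in S$ such that:

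- for each $t$, the distribution of the first $t$ blocks of $s$ depends only on the first $t$ blocks of $\xi$;
- $\mathbb Ef_i(s)\le\Gamma f_i(\xi)$ for all $i$.

**Lemma 1** *Let $S$ be a $\Gamma$-cover, and let $(x',y')$ be feasible for the scenario program. Then*

$$x=\hat x+\frac{x'-\hat x}{\Gamma},\qquad y(\xi)=\hat y(\xi)+\frac{\mathbb E\,[\,y'(s)-\hat y(s)\,]}{\Gamma}\tag{3}$$

*is feasible for (1). Consequently $G\le G_S\le\Gamma G$.*

*Proof* By the first property of a cover, each component of $y$ depends only on the permitted blocks. Let $a_i$ and $d_i$ be the rows of $A$ and $D$. Feasibility at $s$ means that

$$a_i(x'-\hat x)+d_i\big(y'(s)-\hat y(s)\big)\le\bar b_i+\omega_if_i(s).$$

Take expectations and divide by $\Gamma$. The right-hand side is then at most $\bar b_i+\omega_if_i(\xi)$, which is the slack of the reference policy at $\xi$. Hence (3) is feasible. It saves $(\hat Z-c^Tx')/\Gamma$, and taking the supremum over $x'$ gives $G\ge G_S/\Gamma$. □

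**Lemma 2** *Let $T=1$. Suppose that for every $w\in\operatorname{conv}\{g_1,\dots,g_m\}$,*

$$e(w):=\|w\|_*-\max_{s\in S}w^Ts\ \le\ (\Gamma-1)\,(1-\|w\|_*).\tag{4}$$

*Then $S$ is a $\Gamma$-cover.*

*Proof* Fix $\xi$. For a probability vector $\lambda$ and $w=\sum_i\lambda_ig_i$, inequality (4) gives

$$\min_{s\in S}\sum_i\lambda_if_i(s)\le\Gamma(1-\|w\|_*)\le\Gamma\sum_i\lambda_if_i(\xi).$$

The minimax theorem, applied to the matrix with entries $f_i(s)-\Gamma f_i(\xi)$, supplies the required distribution on $S$. □

## 3 Conditions for estimating $\hat Z-Z_{ARC}$

Earlier comparisons of the RC and ARC mostly identify cases with no gap or bound the ratio of the two values. Ben-Tal et al (2004) and Marandi and den Hertog (2018) treat constraint-wise uncertainty. Bertsimas and Goyal (2010) and Bertsimas et al (2015) bound the ratio under nonnegativity assumptions. Wei and Zhang (2024) avoid such assumptions. They characterize a zero gap for polyhedral sets, verify it by mixed-integer programming, and give upper bounds for general sets. Leclère (2026) characterizes when affine rules are exact for all right-hand sides.

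The closest work is Hadjiyiannis et al (2011). They proposed bounding the suboptimality of an affine rule by a linear program over its binding scenarios, and reported good numerical results. The estimate $G_{S_1}$ is essentially theirs. To our knowledge, no relative error guarantee has been proved for it, or for another tractable estimate of $G$ in the general model (1).

Lemma 1 is related to the dominating sets of Ben-Tal et al (2020) and Thomä et al (2022). Those papers scale a solution about the origin and obtain factors that grow with the dimension. Formula (3) scales about the reference policy. Table 1 summarizes the comparison.

**Table 1** Information provided about the gap

| Paper | Setting | Result |
|---|---|---|
| Ben-Tal et al (2004) | Constraint-wise uncertainty | Zero gap |
| Bertsimas and Goyal (2010) | Nonnegative data | Upper bound on a cost ratio |
| Hadjiyiannis et al (2011) | Two stages, affine reference | Upper bound on $G$ |
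| Haddad-Sisakht and Ryan (2018) | Box | Sufficient condition for a gap |
| Ben-Tal et al (2020) | Covering models | Cost ratio $O(m^{1/4})$ for the ball |
| Wei and Zhang (2024) | Fixed recourse | Zero-gap test for polyhedra, upper bounds |
| This paper | Model (1), ellipsoids and certain norm balls | $G$ within a factor of $1+\varepsilon$ |

### 3.1 Two stages

**Proposition 1** *Let $T=1$ and let $\chi$ be the Euclidean ball. For every $k\ge1$, the set $S_k$ is a $\Gamma_k$-cover, where $\Gamma_k=1+1/\sqrt{2k-1}$. Hence $G\le G_{S_k}\le\Gamma_kG$. In particular,*

$$\tfrac12\,(\hat Z-Z_{S_1})\ \le\ \hat Z-Z_{ARC}\ \le\ \hat Z-Z_{S_1}.$$

The proof samples an average, as in Maurey's method (Pisier, 1981) and the clustering lemma of Inaba et al (1994).

*Proof* Let $w=\sum_i\lambda_iu_i$ be a convex combination and let $r=\|w\|$. If $r=0$, then (4) is trivial. Otherwise let $X$ be the mean of $k$ independent draws from $u_1,\dots,u_m$ with probabilities $\lambda$. Then

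$$\mathbb E\,w^TX=r^2,\qquad\mathbb E\|X\|^2=r^2+v,\qquad v=(1-r^2)/k.$$

Let $h=\max_{s\in S_k}w^Ts$. Since $w^TX\le h\|X\|$, we have $h\ge r^2/\sqrt{r^2+v}$. Therefore

$$e(w)=r-h\le\frac{rv}{r^2+v+r\sqrt{r^2+v}}\le\frac{rv}{2r^2+v}\le\frac{2r(1-r)}{1+(2k-1)r^2}\le\frac{1-r}{\sqrt{2k-1}}.$$

Lemmas 2 and 1 complete the proof. □

*Remark 1* For $k=1$, formula (3) says that the midpoint of $\hat x$ and an optimal scenario solution $x'$ is a feasible first-stage decision. It realizes at least half of the gap. With an optimal AARC solution as the reference, affine rules are optimal for the instance if and only if $Z_{S_1}=Z_{AARC}$.

The next definition isolates the property of the ellipsoid that matters. For two constraints, it compares the slack that each has in the worst case of the other.

**Definition 2** A pair $(g,u)$ is **supporting** if $u\in\chi$ and $g^Tu=\|g\|_*=1$. The **slack asymmetry** $\kappa\in[1,\infty]$ of $\chi$ is the least $\kappa\ge1$ such that

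$$1-g^Tu'\le\kappa\,(1-g'^Tu)$$

for all supporting pairs $(g,u)$ and $(g',u')$. It is $\infty$ if no such number exists.

This is an analogue of the symmetry coefficient of a Bregman distance (Bauschke et al, 2017). Sampling results for Bregman distances that are comparable to a quadratic appear in Ackermann et al (2010). No such comparability is assumed here.

**Proposition 2** *Let $T=1$ and let $\chi$ be a norm ball with slack asymmetry $\kappa$.*

1. *If $\kappa<\infty$, then $S_1$ is a $(1+\kappa)$-cover, so $G_{S_1}\le(1+\kappa)G$.*
2. *If $\kappa<\infty$ and $0<\varepsilon\le1$, then $S_k$ is a $(1+\varepsilon)$-cover for $k=2^n$, where $n=\lceil16\kappa\ln(3\kappa/\varepsilon)\rceil$.*
3. *Conversely, let $\Gamma\ge1$. Suppose that $G_{S_1}\le\Gamma G$ for every instance over $\chi$ with an optimal static reference, and for every choice of worst-case scenarios. Then $\kappa\le4\Gamma(\Gamma+1)$.*

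*Proof* Put $d(z,z')=\|z\|_*-z^Tu(z')\ge0$. By homogeneity, Definition 2 gives

$$\|z'\|_*\,d(z,z')\le\kappa\,\|z\|_*\,d(z',z)\qquad\text{for all }z,z'.\tag{5}$$

Let $w=\sum_i\lambda_ig_i$ be a convex combination and let $V=1-\|w\|_*$. Write $e_k$ for the quantity $e(w)$ in (4) with $S=S_k$.

*Part 1.* We have $\sum_i\lambda_id(g_i,w)=V$. By (5),

$$e_1\le\sum_i\lambda_i\,d(w,g_i)\le\kappa\|w\|_*V.\tag{6}$$

Since $\|w\|_*\le1$, Lemma 2 applies.

*Part 2.* For any $z,z'$, let

$$J=\|z\|_*+\|z'\|_*-\|z+z'\|_*=d(z,z+z')+d(z',z+z').$$

Then $d(z,z')=J+d(z+z',z')$. Applying (5) to the last term gives

$$\|z'\|_*\,d(z,z')\le\big(\|z'\|_*+\kappa\|z+z'\|_*\big)J\le\kappa\Big[(\|z\|_*+\|z'\|_*)^2-\|z+z'\|_*^2\Big].\tag{7}$$

Let $X_k$ be the mean of $k$ independent draws from the $g_i$ with probabilities $\lambda$. Let $\mu\ge\|w\|_*$ and $v$ be the mean and variance of $\|X_k\|_*$, and put $Q_k=\mathbb E\|X_k\|_*^2-\|w\|_*^2\ge0$.

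Take $z$ and $z'$ to be independent copies of $X_k$. Given $z'$, the mean of $d(z,z')$ is $\mu-\|w\|_*+d(w,z')$, and $d(w,z')\ge e_k$. Hence (7) yields

$$\mu\,(\mu-\|w\|_*+e_k)\le\kappa\,\big[\,4(Q_k-Q_{2k})-2v\,\big].\tag{8}$$

It follows that

$$Q_k\le v+2\mu(\mu-\|w\|_*)\le8\kappa\,(Q_k-Q_{2k}).$$

Thus $Q_{2k}\le(1-\frac1{8\kappa})Q_k$. Since $Q_1\le2V$, we obtain $Q_k\le2V\exp(-n/(8\kappa))$ for $k=2^n$.

Inequality (8) also gives $\|w\|_*e_k\le4\kappa Q_k$. Combining this with $e_k\le e_1$ and (6),

$$e_k^2\le\kappa V\,\|w\|_*e_k\le8\kappa^2V^2\exp(-n/(8\kappa))\le\varepsilon^2V^2.$$

Lemma 2 applies again.

*Part 3.* For $\lambda_1,\lambda_2>0$ and $\|g_1\|_*=\|g_2\|_*=1$, consider

$$\min\ x:\qquad y_i(\xi)\ge g_i^T\xi\quad(i=1,2),\qquad\lambda_1y_1(\xi)+\lambda_2y_2(\xi)\le x.\tag{9}$$

The optimal static solution has $y=(1,1)$. The numbers $G$ and $G_S$ are the minima of $\lambda_1f_1+\lambda_2f_2$ over $\chi$ and $S$, respectively.

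Let $(g,u)$ and $(g_1,u_1)$ be supporting pairs with $h=1-g^Tu_1\in(0,2]$. Put $t=1/(2\Gamma)$ and $z=(1+t)u-tu_1$. Since $g^Tz=1+th$, the norm $N$ of $z$ defined by $\chi$ is at least $1+th$. Let $u_2=z/N$, and choose $g_2$ so that $(g_2,u_2)$ is supporting. Then

$$(1+t)f_2(u)-tf_2(u_1)=1-N<0,$$

so $f_2(u_1)>0$ and $f_2(u)\le tf_2(u_1)$. Also $g_1^Tz\le1$, so

$$f_1(u_2)\ge\frac{th}{1+th}\ge\frac{th}{1+2t}.$$

Choose $\lambda_1=1/f_1(u_2)$ and $\lambda_2=1/f_2(u_1)$ in (9). Then $G_{S_1}=1$, and evaluation at $u$ gives

$$\frac1\Gamma\le G\le\Big(2+\frac1t\Big)\frac{f_1(u)}h+t.$$

This rearranges to $1-g^Tu_1\le4\Gamma(\Gamma+1)(1-g_1^Tu)$. □

*Remark 2* Ellipsoids have $\kappa=1$. A box with $L\ge2$ has $\kappa=\infty$: in two coordinates, take $g=(0,1)$, $u=(1,1)$, $g'=(1,0)$ and $u'=(1,-1)$.

For the $\ell_p$ ball with $1<p<\infty$, let $\phi(a)=|a|^p/p$ and $\Delta(a',a)=\phi(a')-\phi(a)-\phi'(a)(a'-a)$. Then $1-g^Tu'=\sum_l\Delta(u'_l,u_l)$. The ratio $\Delta(a',a)/\Delta(a,a')$ is homogeneous of degree zero and continuous for $a\ne a'$. It tends to 1 at nonzero points of the diagonal. It is therefore bounded, so $\kappa$ is bounded by a constant that depends only on $p$.

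*Example 1* The factor 2 in Proposition 1 is sharp. In (9), take the Euclidean disc, $\lambda_1=\lambda_2=\frac12$ and $g_{1,2}=(\cos\varphi,\pm\sin\varphi)$ with $0<\varphi<\pi/2$. Then $Z_{RC}=1$, $Z_{ARC}=\cos\varphi$ and $Z_{S_1}=\cos^2\varphi$. Hence $G_{S_1}/G=1+\cos\varphi$, which tends to 2 as $\varphi\to0$.

*Example 2* The estimate finds gaps that affine rules miss. Minimize the worst case of $\sum_ly_l$ subject to $y_l\ge\pm\xi_l$ on the Euclidean ball. Every feasible affine rule has $y_l(0)\ge1$, so $Z_{AARC}=Z_{RC}=L$. With the static reference, $G=L-\sqrt L$ and $G_{S_1}=L-1$.

### 3.2 Multiple stages

Here $\chi$ is the Euclidean ball. Let $\sigma\in(0,1]$ be the smallest positive number among the values $|u_{il}|$ and $|u_{il}-u_{jl}|$.

**Proposition 3** *Let $\chi$ be the Euclidean ball and let $T$ be arbitrary.*

1. *The set $S_1$ is a $(16/\sigma^2)$-cover. In particular, $G>0$ if and only if $G_{S_1}>0$.*
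2. *For each $k\ge1$ there is an explicit $\Gamma_k^T$-cover with at most $(2m)^{kT}$ scenarios.*
3. *For $0<\varepsilon\le\frac12$ there is an explicit $(1+\varepsilon)$-cover $S$, the same for all partitions into blocks, with*
$$\ln|S|\le\big(\varepsilon^{-1}\ln(4mL/\sigma)\big)^{O(1)}.$$

*Remark 3* Part 2 gives the factor $1+\varepsilon$ with $(2m)^{O(T^3/\varepsilon^2)}$ scenarios.

For Part 3, suppose that the reference is static and $B$ is integral with entries of magnitude at most $H$. Each $u_{il}^2$ is then a fraction with denominator at most $LH^2$, so $\sigma\ge1/(2L^2H^4)$. Thus the cover has quasi-polynomial size when $\varepsilon$ is fixed and $H$ is polynomially bounded. No bound on $A$, $D$, $b$ or $c$ is needed.

Call a random map $\xi\mapsto s$ *online* if each $s_t$ is determined by $\xi_1,\dots,\xi_t$ and by random numbers independent of $\xi$. An online map has the first property in Definition 1 for every partition into blocks. Note that $f_i(\xi)\ge\frac12\|\xi-u_i\|^2$ on the ball, with equality on the sphere.

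*Proof of Part 1* Call $i$ alive at time $t$ if $|\xi_l-u_{il}|<\sigma/2$ for all $l\le t$. The vectors $u_i$ of the alive indices share their first $t$ coordinates. Output this common coordinate while some index is alive. Afterwards, follow $u_i$ for the smallest index $i$ among those that survived longest.

The output lies in $S_1$. If $j$ stays alive, then $f_j(s)=0$. Otherwise $f_j(\xi)\ge\sigma^2/8$, while $f_j(s)\le2$. □

*Proof of Part 2* We use induction on $T$, for arbitrary lists of unit vectors. Proposition 1 is the case $T=1$.

Separate the first block by writing $\xi=(\bar\xi,r\xi')$, where $r=(1-\|\bar\xi\|^2)^{1/2}$ and $\|\xi'\|\le1$. Take $\xi'=0$ if $r=0$. Likewise write $u_i=(\bar u_i,\rho_iu_i')$ with $\rho_i\ge0$ and $\|u_i'\|=1$.

Apply Proposition 1 to the $2m$ unit vectors $(\bar u_i,\pm\rho_i)$ at the point $(\bar\xi,r)$, and call the random outcome $(\bar s,r')$. Independently, apply the induction hypothesis to the $u_i'$ at $\xi'$, and call the outcome $s'$. Set $s=(\bar s,r's')$. This vector lies in the ball, respects the order of information, and ranges over at most $(2m)^{kT}$ points.

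Let $h_i=\mathbb E\,u_i'^Ts'\in[-1,1]$. The vector $(\bar u_i,h_i\rho_i)$ is a convex combination of $(\bar u_i,\pm\rho_i)$. Therefore

$$\begin{aligned}\mathbb Ef_i(s)&=1-\bar u_i^T\mathbb E\bar s-h_i\rho_i\,\mathbb Er'\\&\le\Gamma_k\big[(1-\bar u_i^T\bar\xi-\rho_ir)+\rho_ir(1-h_i)\big].\end{aligned}$$

The first term in brackets is nonnegative, and $1-h_i\le\Gamma_k^{T-1}(1-u_i'^T\xi')$. Hence $\mathbb Ef_i(s)\le\Gamma_k^Tf_i(\xi)$. □

Part 3 requires two lemmas. Write $z_{\le t}$ for the first $t$ coordinates of $z$ and $z_{>t}$ for the rest, and put $\|z\|_t=\|z_{\le t}\|$. The letter $C$ denotes absolute constants.

The first lemma ignores the requirement that scenarios lie in the ball. It combines exponential weights (see Cesa-Bianchi and Lugosi, 2006) with the lazy resampling of Geulen et al (2010).

**Lemma 3** *Let $v_1=0,v_2,\dots,v_M\in\mathbb R^L$ have norms at most $\Lambda$, where $M\ge2$ and $\Lambda\ge1$. Let $\eta,\tau\in(0,\frac12]$. There are an explicit set $P$ with $\ln|P|\le(\eta^{-1}\ln(ML\Lambda/\tau))^{O(1)}$ and an online map $\xi\mapsto p\in P$ on the unit ball with the following property. For every $\xi$ and $t$, the random variable*

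$$W=\max_j\big(\|p-v_j\|_t^2-(1+\eta)\|\xi-v_j\|_t^2\big)_+$$

*satisfies $\mathbb EW\le\eta\,\delta_t+\tau$, where $\delta_t=\min_j\|\xi-v_j\|_t^2$.*

*Proof* Assume $\eta\le1/64$. We prove the claim with $1+3\eta$ in the definition of $W$ and with $32\eta\delta_t+\tau$ as the bound. Replacing $\eta$ by $\eta/32$ then gives the lemma.

*Phases.* Let $\Delta_t$ be the least number $2^h\tau\ge\delta_t$ with $h\in\{0,1,\dots\}$. A phase is a maximal interval on which $\Delta_t$ has a constant value $\Delta$. Since $\delta_t$ is nondecreasing and at most 1, there are at most $F=2+\log_2(1/\tau)$ phases. The sum $\Sigma_t$ of the values $\Delta$ over the phases begun by time $t$ is at most $4\delta_t+2\tau$.

*A deterministic path.* At the start of a phase, give each index weight 1 and set $\gamma=\ln M/(\eta\Delta)$. After observing $\xi_t$, define

$$R_j(z)=(z-v_{jt})^2-(1+\eta)(\xi_t-v_{jt})^2.$$

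Multiply weight $j$ by $\exp(\gamma R_j(q_t))$, where $q_t\in\mathbb R$ is chosen to minimize the new total weight. Let $\pi^-$ and $\pi$ be the normalized weights before and after the update. Let $\psi_t$ be the decrease in the logarithm of the total weight.

Stationarity gives $q_t=\sum_j\pi_jv_{jt}$. Put $\nu_t=\sum_j\pi_j(v_{jt}-q_t)^2$. By Jensen's inequality,

$$\psi_t=\ln\sum_j\pi_je^{-\gamma R_j(q_t)}\ge-\gamma\sum_j\pi_jR_j(q_t)=\gamma\big[\eta\nu_t+(1+\eta)(\xi_t-q_t)^2\big]\ge0.\tag{10}$$

Thus no weight ever exceeds $M$. Every partial sum of the $R_j(q_t)$ from the start of a phase is therefore at most $\eta\Delta$, and

$$\|q-v_j\|_t^2\le(1+\eta)\|\xi-v_j\|_t^2+\eta\Sigma_t.\tag{11}$$

At the last time $t$ of a phase, an index attaining $\delta_t$ has weight at least $e^{-2\gamma\Delta}$. Together with (10), this gives the following bounds on sums over one phase:

$$\sum\psi_t\le\frac{3\ln M}\eta,\qquad\sum\nu_t\le\frac{3\Delta}\eta.\tag{12}$$

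*A path with few changes.* Young's inequality gives $R_j(q_t)\le(1+1/\eta)(\xi_t-q_t)^2$. By (10),

$$\pi_j/\pi_j^-=e^{\gamma R_j(q_t)+\psi_t}\le e^{c_t},\qquad c_t:=2\psi_t/\eta.$$

Draw an index $J$ uniformly at the start of each phase. At time $t$, keep it with probability $e^{-c_t}\pi_J/\pi^-_J$, and otherwise redraw it from $\pi$. If $J$ has distribution $\pi^-$, then the probability of holding $j$ and keeping it is $e^{-c_t}\pi_j$. By induction, $J$ has distribution $\pi$ after the step, even conditionally on the history of redraw times. The redraws are therefore independent events of probabilities $1-e^{-c_t}\le c_t$.

Run $k=\lceil\eta^{-3}\rceil$ independent copies, and let $p_t$ be the average of their values $v_{Jt}$. Then $\mathbb E(p_t-q_t)^2=\nu_t/k$, so (12) gives $\mathbb E\|p-q\|_t^2\le3\eta^2\Sigma_t$. Young's inequality and (11) give

$$W\le2\eta\Sigma_t+\frac2\eta\|p-q\|_t^2.$$

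Hence $\mathbb EW\le8\eta\Sigma_t\le32\eta\delta_t+\tau/2$.

*Counting.* The total number $Y$ of redraws is a sum of independent indicators. By (12), its mean is at most $\mu=6kF\eta^{-2}\ln M$, so $\mathbb Ee^Y\le e^{2\mu}$. Forbid further redraws once

$$K=\lceil2\mu+\ln(8L\Lambda^2/\tau)\rceil$$

have occurred. This changes the path with probability at most $\tau/(8L\Lambda^2)$. Since $W\le4L\Lambda^2$ always holds, $\mathbb EW$ increases by at most $\tau/2$.

A path is now specified by at most $K+kF$ triples (time, copy, index). Let $P$ be the set of all paths so specified. Then $|P|\le(LkM+1)^{K+kF}$. □

The second lemma keeps the scenario inside the ball. We use the following *tail notation*. For a unit vector $\xi$ and a time $t$ with $\xi_{>t}\ne0$, put

$$\xi'=\frac{\xi_{>t}}{\|\xi_{>t}\|},\qquad\rho_i=\|(u_i)_{>t}\|,\qquad u_i'=\frac{(u_i)_{>t}}{\rho_i},\qquad f_i'(s)=1-u_i'^Ts.$$

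If $\rho_i=0$, let $u_i'$ be a fixed unit vector. The Cauchy–Schwarz inequality gives $(u_i)_{\le t}^T\xi_{\le t}+\rho_i\|\xi_{>t}\|\le1$, which is equivalent to

$$\|\xi_{>t}\|\,\rho_i\,f_i'(\xi')\le f_i(\xi).\tag{13}$$

**Lemma 4** *Let $u_1,\dots,u_m\in\mathbb R^L$ be unit vectors and let $\varepsilon_0,\delta\in(0,\frac12]$. There are an explicit subset $S$ of the unit ball with $\ln|S|\le(\varepsilon_0^{-1}\ln(2mL/\delta))^{O(1)}$ and an online map from the unit sphere to $S$ such that*

$$\mathbb Ef_i(s)\le(1+\varepsilon_0)f_i(\xi)+\delta\qquad\text{for all }i,\ \xi.$$

*Proof* Fix $\varepsilon\le1/200$ and $\tau\le\frac12$ with $1/\tau$ an integer. For all dimensions and all lists of $m$ unit vectors, we construct maps of depth $n=0,1,\dots$ that satisfy

$$\mathbb Ef_i(s)\le(1+\alpha_n)f_i(\xi)+\tau_n.$$

The map of depth 0 outputs $s=0$, with $\alpha_0=0$ and $\tau_0=1$.

*The map of depth $n$.* Put $\eta=\varepsilon^6$ and $\Lambda=\varepsilon^{-3}$. Apply Lemma 3 to the vectors $\beta u_i$, where $\beta$ ranges over

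$$\mathcal B=\{0,\tau,2\tau,\dots,2\}\cup\{\Lambda\}.$$

Let $t\in\{0,\dots,L-1\}$ be the last time at which $\|\xi\|_t^2\le\frac12$. Output $p_l$ for $l\le t$. If this would make the norm of the output exceed 1, *abort* and output zeros from that coordinate on.

If there is no abort, put

$$r=\|\xi_{>t}\|\ge\frac1{\sqrt2},\qquad r_p=(1-\|p\|_t^2)^{1/2},\qquad\theta=\min\Big\{\frac{r_p}r,\ 1+\varepsilon\Big\}.$$

Let $[\,\cdot\,]$ denote rounding toward zero to a multiple of $\tau$. Let $r_+=\|\xi_{>t+1}\|<1/\sqrt2$, and use the tail notation at time $t+1$. Output

$$s=\big(p_{\le t},\ [\theta\xi_{t+1}],\ [\theta r_+]\,s'\big),$$

where $s'$ is the image of $\xi'$ under an independent map of depth $n-1$ for the $u_i'$. If $r_+=0$, the last part is zero.

The output lies in the ball because $\theta r\le r_p$. The map is online because $\xi$ is a unit vector, so $t$, $r$ and $r_+$ are known once $\xi_{t+1}$ is observed.

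*An intermediate vector.* Let $z=(p_{\le t},\theta\xi_{>t})$, or $z=s$ after an abort. Fix $i$, write $u=u_i$ and $d=\|\xi-u\|$, and take $W$ from Lemma 3 at time $t$. We claim that every outcome satisfies

$$f_i(z)-f_i(\xi)\le C\,(\varepsilon d^2+W/\varepsilon^3+\tau).\tag{14}$$

This is clear if $W\ge\varepsilon^3$, because $f_i(z)\le2$. So assume $W<\varepsilon^3$. Put

$$N=\|p\|_t^2-\|\xi\|_t^2,\qquad a=u_{\le t}^T(\xi-p)_{\le t},\qquad h=u_{>t}^T\xi_{>t}/r.$$

Then $|h|\le1$ and $|h-r|\le d$. The definition of $W$ gives

$$N+2\beta a\le\eta\,(d+|\beta-1|)^2+W\qquad(\beta\in\mathcal B).\tag{15}$$

With $\beta=0$ we get $N\le2\varepsilon^3$, so there is no abort. Moreover $N=r^2-r_p^2$, and

$$f_i(z)-f_i(\xi)=a+(1-\theta)\,rh.\tag{16}$$

*Case 1: $d\ge\varepsilon/20$.* Inequality (15) with $\beta=\Lambda$, together with $N\ge-\frac12$, gives $a\le3\varepsilon^3$. If $\theta\le1$, then $(1-\theta)r=N/(r+r_p)\le3\varepsilon^3$. If $\theta>1$, the last term of (16) is positive only when $h<0$. In that event $d\ge r$, and the term is at most $\varepsilon\le2\varepsilon d^2$. Since $\varepsilon^3\le400\varepsilon d^2$, inequality (14) follows.

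*Case 2: $d<\varepsilon/20$.* The definition of $W$ with $\beta=1$ gives $\|p-\xi\|_t\le3d+\sqrt W$. Hence $|N|\le6d+2\sqrt W$, and

$$|r-r_p|=\frac{|N|}{r+r_p}\le9d+3\sqrt W<\varepsilon r.$$

Thus $\theta=r_p/r$. Also $h\ge r-d>0.7$. The number $\beta^*=(r+r_p)/(2h)$ therefore satisfies

$$|\beta^*-1|\le8d+3\sqrt W\le\tfrac12.$$

The right-hand side of (16) equals $(N+2\beta^*a)/(2\beta^*)$. Apply (15) at a point of $\mathcal B$ within $\tau$ of $\beta^*$. Since $|a|\le2$ and $2\beta^*\ge1$,

$$f_i(z)-f_i(\xi)\le\eta\,(9d+3\sqrt W+\tau)^2+W+4\tau.$$

This proves (14) in the second case.

Lemma 3 gives $\mathbb EW\le\varepsilon^6d^2+\tau$, and $d^2=2f_i(\xi)$. Hence

$$\mathbb Ef_i(z)\le(1+C\varepsilon)f_i(\xi)+C\tau/\varepsilon^3.\tag{17}$$

*The recursion.* If there is no abort, then

$$f_i(s)-f_i(z)\le2\tau+\theta r_+\rho_i\big(f_i'(s')-f_i'(\xi')\big),$$

where the last term is absent if $r_+=0$. By the induction hypothesis, (13) and $\theta r_+\le\frac34$, the expectation of that term given $p$ is at most

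$$(1+\varepsilon)\alpha_{n-1}f_i(\xi)+\tfrac34\tau_{n-1}.$$

In view of (17), we may take

$$\alpha_n=(1+\varepsilon)\alpha_{n-1}+C\varepsilon,\qquad\tau_n=\tfrac34\tau_{n-1}+C\tau/\varepsilon^3.$$

Then $\alpha_n\le Cn\varepsilon(1+\varepsilon)^n$ and $\tau_n\le(\frac34)^n+4C\tau/\varepsilon^3$. Choose $n=\lceil4\ln(2/\delta)\rceil$. Take $\varepsilon$ to be a small constant multiple of $\varepsilon_0/n$, and $\tau$ a small constant multiple of $\delta\varepsilon^3$. This gives $\alpha_n\le\varepsilon_0$ and $\tau_n\le\delta$.

An output of depth $n$ is specified by a time, an element of $P$ and, unless there is an abort, two rounded numbers and an output of depth $n-1$. Each level thus multiplies the number of possibilities by at most $10L|P|/\tau^2$. Let $S$ consist of the vectors so specified that lie in the ball. The size bound follows from Lemma 3. □

It remains to remove the additive error $\delta$. This is necessary because Lemma 1 allows no error where $f_i(\xi)=0$.

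*Proof of Part 3 of Proposition 3* Append the coordinate $(1-\|\xi\|^2)^{1/2}$ to $\xi$ and a zero to each $u_i$, and delete that coordinate from the output. We may thus assume $\|\xi\|=1$.

Let $\vartheta=\varepsilon\sigma/4$. Call $i$ *close at time $t$* if

$$\|\xi-u_i\|_t^2+\big(\|\xi_{>t}\|-\|(u_i)_{>t}\|\big)^2\le\vartheta^2.\tag{18}$$

The left-hand side is known at time $t$ and is nondecreasing in $t$, by the triangle inequality. It equals 0 at time 0 and $\|\xi-u_i\|^2$ at time $L$. Since $2\vartheta<\sigma$, the vectors $u_i$ of the close indices share their first $t$ coordinates. Output this common coordinate while some index is close.

Let $t$ be the last time at which some index $i$ is close. If $t=L$, the output is $s=u_i$, and we put $z=u_i$.

If $t<L$, use the tail notation at time $t$ and write $r=\|\xi_{>t}\|$. We have $\rho_i>0$, since otherwise the left-hand side of (18) would stay constant after $t$. Hence $\rho_i\ge\sigma$ and $r\ge\rho_i-\vartheta\ge\rho_i/(1+\varepsilon)$. Obtain $s'$ from $\xi'$ by Lemma 4, with $\varepsilon_0=\varepsilon$ and $\delta=\varepsilon\vartheta^2/2$. Set

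$$s=\big((u_i)_{\le t},\ \rho_is'\big),\qquad z=\big((u_i)_{\le t},\ \rho_i\xi'\big).$$

In both cases $z$ is a unit vector, and $\|z-\xi\|\le\vartheta$ by (18). We check that $f_j(z)\le(1+\varepsilon)f_j(\xi)$ for every $j$.

- Suppose $(u_j)_{\le t}=(u_i)_{\le t}$. If $t=L$, then $f_j(z)=0$. If $t<L$, then (13) gives $f_j(z)=\rho_i^2f_j'(\xi')\le(\rho_i/r)f_j(\xi)$.
- Otherwise $\|\xi-u_j\|\ge\sigma-\vartheta\ge3\vartheta/\varepsilon$. Hence $\|z-u_j\|\le(1+\varepsilon/3)\|\xi-u_j\|$, and squaring gives the bound.

This settles the case $t=L$. If $t<L$, no index is close at time $L$, so $f_j(\xi)>\vartheta^2/2$ for all $j$. By Lemma 4 and (13),

$$\mathbb Ef_j(s)-f_j(z)\le\rho_i\rho_j\big(\varepsilon f_j'(\xi')+\delta\big)\le2\varepsilon f_j(\xi)+\delta\le3\varepsilon f_j(\xi).$$

We have obtained a $(1+4\varepsilon)$-cover. It consists of $S_1$ and one set from Lemma 4 for each pair $(i,t)$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

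### 3.3 Necessity of the restrictions

**Proposition 4** *Let $G=Z_{RC}-Z_{ARC}$.*

1. *Deciding whether $G=0$ is NP-hard for two-stage models (1) with a box.*
2. *The same holds for two stages and the Euclidean ball if $A$ may depend affinely on $\xi$.*
3. *Consider model (1) with the Euclidean ball, unrestricted $T$, and integer data of magnitude at most $H$. For every constant $\Gamma\ge1$, computing a number in $[G,\Gamma G]$ is NP-hard. Unless FPT = W[1], it cannot be done in time polynomial in the input size and $H$.*

*Proof* We use the NP-hardness of unweighted maximum cut and of clique (Garey and Johnson, 1979), and the W[1]-hardness of clique parameterized by its size (Downey and Fellows, 1995). Each instance minimizes $-x$ over $0\le x\le1$. Absolute values and positive parts are represented by fully adjustable auxiliary variables.

*Part 1.* Given a graph $(V,E)$ and an integer $K\ge1$, let $\xi\in[-1,1]^V$ and impose

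$$|y_v|\le x,\qquad|y_v-\xi_v|\le1-x\quad(v\in V),\qquad\sum_{vv'\in E}|y_v-y_{v'}|\le2Kx.$$

At a vertex of the box these constraints force $y=x\xi$. Hence $Z_{RC}=0$. If some cut has more than $K$ edges, the last constraint forces $x=0$ in the ARC as well. Otherwise $x=1$, $y=\xi$ is feasible by convexity, and $G=1$.

*Part 2.* Let $\xi$ range over the ball in $\mathbb R^E$, and let $Q$ be a signed node–edge incidence matrix. Impose $y=x\xi$ and $\|Qy\|_1\le K'x$, where $K'$ is rational and $2\sqrt K\le K'<2\sqrt{K+1}$. Again $Z_{RC}=0$. The maximum of $\|Q\xi\|_1$ over the ball equals $\max_{\zeta\in\{\pm1\}^V}\|Q^T\zeta\|$, which is twice the square root of the maximum cut size. So $G=0$ exactly when some cut has more than $K$ edges.

*Part 3.* Let a graph with $|V|\ge2$ and an integer $k\ge2$ be given. Block $l\le k$ of $\xi$ has coordinates $\xi_{lv}$ for $v\in V$. A final block has a single coordinate $\xi_0$. For an integer $R\ge4$, put

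$$N_l=R^{k+1-l},\qquad a_l=\frac{2N_l}{N_l^2+1},\qquad\omega_l=4(N_l^2+1),$$

$$f_{lv}(\xi)=1-a_l\xi_{lv}-\sqrt{1-a_l^2}\ \xi_0.$$

Then $1/N_l\le a_l\le2/N_l$, and $\omega_lf_{lv}$ has integer coefficients. The variables $y_{lv}\ge0$ observe blocks $1,\dots,l$ and must satisfy

$$y_{lv}\ge x-\omega_lf_{lv}(\xi),\qquad\sum_vy_{lv}=x,$$

$$\sum_{l<l'}\ \sum_{(v,v')\text{ adjacent}}(y_{lv}+y_{l'v'}-x)_+\le\Big(\binom k2-1\Big)x.\tag{19}$$

A static solution has $y_{lv}\ge x$ for every $v$, so $Z_{RC}=0$. Given the first $l$ blocks, let $\xi^{(l)}$ be the continuation that puts all remaining norm on $\xi_0\ge0$. It minimizes every $f_{lv}$, $v\in V$, over the possible continuations.

Suppose that there is no $k$-clique. For $v\ne v'$,

$$\omega_l(f_{lv}+f_{lv'})\ge\omega_l\Big(2-\sqrt{4-2a_l^2}\Big)\ge\omega_la_l^2/2\ge2.$$

So at most one $v$ has $\omega_lf_{lv}(\xi^{(l)})<1$. Set $y_{lv}=1$ for that vertex, or for a fixed vertex if there is none, and set the other components to zero. The left-hand side of (19) then counts the adjacent pairs among $k$ chosen vertices. Thus $x=1$ is feasible and $G=1$.

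Suppose instead that $v_1,\dots,v_k$ form a clique. Take $\xi_{lv_l}=a_l$ and all other coordinates zero. This point lies in the ball, and

$$f_{lv_l}(\xi^{(l)})\le\sum_{j<l}a_j^2\le\frac4{N_l^2(R^2-1)}.$$

Since $y_{lv_l}$ cannot distinguish $\xi$ from $\xi^{(l)}$, we get $y_{lv_l}(\xi)\ge x-32/(R^2-1)$. Then (19) gives $G\le32k^2/(R^2-1)$. This is less than $1/\Gamma$ for a suitable $R=O(k\sqrt\Gamma)$.

A number in $[G,\Gamma G]$ therefore decides whether a $k$-clique exists. The instance has polynomial encoding length, and $H=O(R^{2k})$ depends only on $k$ and $\Gamma$. Both claims follow. □

*Remark 4* If some components of $x$ are integer or have uncertain coefficients, they can be fixed at their reference values. Propositions 1–3 then apply to the remaining model. Its gap is a lower bound on the gap of the original model.

## 4 Applications

We revisit two small instances from Haddad-Sisakht and Ryan (2018), with the box replaced by the Euclidean disc. The reference is an optimal static solution. Both instances can be solved by hand, so the estimate can be compared with the true gap.

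*Example 3 (Inventory model)* Two factories supply demands $10+3\xi_1$ and $10+2\xi_2$ over two periods. Their unit costs are $(9,8)$ in the first period and $(10,9)$ in the second. Each can produce 20 units per period, and their cumulative capacities are 50 and 20. Inventory starts at zero and must stay in $[0,V_{max}]$. Production may depend on current and past demand.

The worst-case scenarios are $\pm(1,0)$ and $\pm(3,2)/\sqrt{13}$. Let $X_1$ and $X$ denote first-period and total production. Every plan costs at least $10X-X_1-20$.

With $V_{max}=10$, the RC has $X_1=17$ and $X=20+\sqrt{13}$, so $Z_{RC}\approx199.06$. In scenario $\xi$ the cost is at least $160+27\xi_1+20\xi_2$. The worst case of this bound is attained by taking $X_1=20+3\xi_1$, covering any later shortfall, and using the cheaper factory first. Hence

$$Z_{S_1}=160+121/\sqrt{13}\approx193.56,\qquad Z_{ARC}=160+\sqrt{1129}\approx193.60.$$

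The estimate is $G_{S_1}\approx5.50$, and the true gap is $G\approx5.45$.

With $V_{max}=100$, the RC produces everything in the first period at cost $160+9\sqrt{13}$. The scenario $(3,2)/\sqrt{13}$ alone forces this cost. Thus $G_{S_1}=0$, and no decision rule of any form lowers the worst-case cost.

*Example 4 (Project management)* Two sequential activities have normal durations $3+0.3\xi_1$ and $4.4+0.44\xi_2$. Their minimum durations are 1.3 and 1.9, and their unit crashing costs are 15 and 2. The contractor receives 5 per unit of normal duration, overhead is 15 per unit of time, and the due date does not bind. Each crashing decision observes the durations up to and including its own activity.

The RC has value $132.32+\sqrt{7.09}\approx134.98$. In every scenario it is optimal to crash only the second activity, to its minimum, at total cost $115.5+6\xi_1+3.08\xi_2$. The worst-case scenarios are $\pm(1,0)$, $\pm(0,1)$ and $(1.5,2.2)/\sqrt{7.09}$. They give $Z_{S_1}=121.5$, whereas $Z_{ARC}\approx122.24$. The estimate is 13.48 and the true gap is 12.74.

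## 5 Conclusion

For robust linear programs with fixed recourse and ellipsoidal right-hand side uncertainty, the benefit of adjustability can be assessed from a static or affine solution. Its worst-case scenarios decide whether a gap exists, for any number of stages. In two stages they also determine the gap within a factor of two. Larger scenario sets built from them achieve any relative accuracy and yield feasible policies. In two stages, the norm balls for which the worst-case scenarios give a constant factor are exactly those with finite slack asymmetry.

The exponent in Part 3 of Proposition 3 is large, and that construction is of theoretical interest in its present form. We have not determined whether the multi-stage results extend to all sets with finite slack asymmetry. For boxes and for uncertain first-stage coefficients, Proposition 4 shows that efficient guarantees would require additional structure unless P = NP.
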